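# Safe Multi-Agent Source Seeking under Slow Drift: The Required Team Size and the Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study multi-agent source seeking when the unknown field also decides which cells are safe and may drift by a known amount $\nu$ per step. The agents walk on a graph with one permanently safe base, and their readings have Gaussian noise of variance $\sigma^2$. No spatial regularity is assumed. We show that the team must keep re-measuring its way home, and we determine the cost. Suppose that each agent reads one cell per step, and that the accident probability must be at most $\delta$ for every drifting field. In a limit of slow drift and small $\delta$, the number of agents needed to stay at the maximum of a constant field $\phi$ is, up to one agent,
$$6\sigma^2\nu\log(1/\delta)\,\min_{\mathcal P}\sum_{s\in\mathcal P}\phi(s)^{-3},$$
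where $\mathcal P$ ranges over the safe paths from the base to the source and $\phi(s)$ is the safety margin. For square sensing ranges and several sources, an analogous quantity is necessary up to a logarithmic factor. We then give a safe algorithm that competes with the best sources within this budget. Under slow drift, and with a known bound $V\ge1$ on the total variation, its regret over $K\ge 1/\nu$ steps is $\tilde{\mathcal O}(\sqrt{KV/\nu}+\sigma^{2/3}K^{2/3}V^{1/3})$ for a fixed graph, team and budget. For small $\delta$ and $V$ up to order $\nu K$, a five-cell example shows that this rate is optimal up to logarithms.

**Keywords:** source seeking; bandit algorithm; safety constraint; dynamic environment; lower bound

## 1. Introduction

Source seeking asks autonomous agents to find, and remain at, the places where an unknown field is largest. It arises in leak detection, environmental monitoring and disaster response. One family of methods climbs an estimated gradient [1]. Another treats the field as a bandit problem and steers by confidence bounds [2, 3]. Since the environment is often hazardous, Ji, Zhu and Du [4] let the unknown field also decide where the agents may stand. Building on safe linear bandits [5], they grow a certified region from local measurements along *measurable paths*. Their environment is static, and they leave dynamic sources as an open problem.

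The static assumption is shared by most work on safe exploration, where an agent may only enter states from which it can return [6–8]. In a static field, a cell that has been certified stays certified. The way home then costs nothing to keep, and one agent with enough time gets as far as a large team.

Much less is known when safety changes over time. The closest model is that of Wachi, Kajino and Munawar [9], where one moving agent faces a safety function that is Lipschitz in time. They prove a safety guarantee and keep the agent one step away from a cell that will remain safe, but give no regret bound or converse. TVSafeOpt [10] is safe under drift, but has no travel constraint, and its optimality guarantee applies only once the problem becomes stationary. Hamoud, Usmanova and Levy [11] obtain zero violation and sublinear dynamic regret for slowly changing convex constraints that are revealed after each round. To our knowledge, no earlier result says which sources a team can safely hold in a changing field, or how many agents this takes.

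We answer this question. Under drift, certificates expire, so holding a source consumes measurements at a steady rate along a whole escape route. The size of the team therefore limits how far it can go. The results are as follows.

1. For sensors that read one cell per step, every safe policy obeys a budget given by a shortest path with weights $\phi^{-3}$ (Theorem 1). The bound is non-asymptotic and covers moving sources, provided the field moves more slowly than the drift bound. In the limit of slow drift and high confidence it is sharp up to one agent, including the constant 6 (Corollary 1).
2. For the square sensing ranges of [4], and for several sources, a tree version of the budget is necessary up to a logarithmic factor (Theorem 2). This needs small $\delta$ and a field that moves at no more than half the drift bound.
3. Under slow drift, the SafeTether algorithm is safe and has a dynamic regret bound against the best sources within the budget (Theorem 3). For a fixed graph, team and budget, its rate is optimal up to logarithms in the range given in Theorem 4.

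Several ingredients are classical. Triangular weights for testing a Lipschitz signal at a point come from nonparametric statistics [12]. We also use change of measure [13], the duality between shortest paths and cut packings [14], restarts under a variation budget [15], and the doubling of visit counts [16]. The constructions for Theorem 4 adapt those of [15, 17]. What is new is the link between drift, escape routes and team size.

## 2. Problem Formulation and Preliminaries

### 2.1. Multi-Agent Source Seeking in a Drifting Field

The environment is a known connected graph on a set $\mathcal E$ of $N$ cells. One cell $o$, the *base*, is always safe. We write $\mathcal E^\circ=\mathcal E\setminus\{o\}$. A team of $I$ agents starts at $o$. In each step $k\ge1$, every agent takes its readings and then stays or moves to an adjacent cell. Agents may share a cell, and they share all readings.

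The field $\phi_k:\mathcal E^\circ\to[-1,1]$ is measured from the safety threshold, so that $s$ is *safe* at step $k$ if $\phi_k(s)>0$. The sequence $(\phi_k)$ is deterministic and unknown. It has *speed at most $x$* if $|\phi_{k+1}(s)-\phi_k(s)|\le x$ for all $k$ and $s$.

**Assumption 1.** *The field has speed at most $\nu$, where $\nu\in(0,1/2]$ is known. Such fields are called admissible.*

**Definition 1** (Safe Policy). *A possibly randomized policy is $\delta$-safe if, for every admissible field, the probability that some agent ever stands on an unsafe cell is at most $\delta\in(0,1)$.*

We put $L=\log(1/\delta)$. Performance is measured over steps $1,\dots,K$, with $K\ge2$. The *variation* of a field is $\sum_{k<K}\max_s|\phi_{k+1}(s)-\phi_k(s)|$.

**Remark 1.** *Without a base, no policy could be safe, since all cells may become unsafe. Apart from the drift and the base, our model differs from [4] in two ways. The agents walk, as in [7, 9], instead of jumping to any certified cell, and they have a common safety threshold.*

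### 2.2. Measurement of the Environment

**Assumption 2.** *A reading of $s$ at step $k$ equals $\phi_k(s)+\sigma\xi$, where $\sigma>0$ is known and the variables $\xi$ are independent standard Gaussians.*

We consider two sensors. Each comes with a partition of $\mathcal E^\circ$ into *blocks* and a constant $\chi$.

- **Beam sensor.** An agent reads one cell of its choice, either its own or an adjacent one. The blocks are single cells, and $\chi=1$.
- **Square sensor.** The graph is a subgraph of the square lattice, and an agent reads once every cell within $\ell_\infty$-distance $r\ge1$. The blocks come from a fixed tiling by $r\times r$ squares, and $\chi=9$.

Both sensors have the following properties.

**(P1)** An agent on or next to a cell of a block can read the whole block in one step.

**(P2)** In one step, an agent reads no cell twice and reads from at most $\chi$ blocks.

**Definition 2** (Load). *For $A\subseteq\mathcal E$ and $\phi:\mathcal E^\circ\to[-1,1]$, let*
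$$\Lambda(A;\phi)=\min_{\mathcal T}\ \sum_{b:\,b\cap\mathcal T\ne\emptyset}\ \max_{s\in b\cap\mathcal T}\phi(s)^{-3},\tag{1}$$
*where $\mathcal T$ ranges over the trees in the graph that contain $o$ and $A$, and $b$ ranges over the blocks. We set $\phi(s)^{-3}=\infty$ if $\phi(s)\le0$.*

For the beam sensor and one source, $\Lambda(s;\phi)$ is the shortest-path distance from $o$ to $s$ with cell weights $\phi^{-3}$. A minimizing path has no chords, so it is a measurable path in the sense of [4].

## 3. Limits of Safety-Constrained Searching

### 3.1. Watching Every Cut: A Central Step

A set $C\subseteq\mathcal E^\circ$ *separates* a cell $x$ if every path from $o$ to $x$ meets $C$, where $x\in C$ is allowed. Let $\mathsf E_t(C)$ be the event that some agent stands at step $t$ on a cell separated by $C$. Let $n_k(s)$ be the number of readings of $s$ at step $k$, and define
$$\Psi_t(s)=\frac1{2\sigma^2}\sum_{k<t}n_k(s)\big(\phi_k(s)-\nu(t-k)\big)_+^2,\qquad \Psi_t(C)=\sum_{s\in C}\Psi_t(s).\tag{2}$$
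This is the evidence that $C$ has not been closed by step $t$. By Assumption 1, $\Psi_t(s)=0$ whenever $\phi_t(s)\le0$.

**Proposition 1.** *Under Assumptions 1–2, for every $\delta$-safe policy, step $t$, set $C\subseteq\mathcal E^\circ$ and $a\in(0,1)$,*

*(i)* $\mathbb E\,\Psi_t(C)\ge L\,\mathbb P(\mathsf E_t(C))-\log2$;

*(ii)* $\mathbb P\big(\mathsf E_t(C)\text{ and }\Psi_t(C)\le(1-a)^2L\big)\le\delta^{a^2}$.

**Proof.** Write $\mathsf E=\mathsf E_t(C)$ and $\Psi=\Psi_t(C)$. Define a second field by
$$\phi'_k(s)=\begin{cases}\min\{\phi_k(s),\ \nu(t-k)_+\},&s\in C,\\ \min\{\phi_k(s),\ (1-\nu(k-t))_+\},&s\notin C.\end{cases}$$
It is admissible, being a minimum of $\nu$-Lipschitz sequences. Under $\phi'$, the cells of $C$ are unsafe from step $t$ on, and all of $\mathcal E^\circ$ is unsafe from step $t+\lceil1/\nu\rceil$ on. An agent separated by $C$ at step $t$ either meets $C$ on its way home or never gets home. In both cases it has an accident. Hence $\mathbb P'(\mathsf E)\le\delta$, where $\mathbb P'$ is the law under $\phi'$.

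The event $\mathsf E$ is determined by the history before step $t$. On those steps, $\Delta_k(s)=\phi_k(s)-\phi'_k(s)$ equals $(\phi_k(s)-\nu(t-k))_+$ on $C$ and vanishes elsewhere. Let $Y$ be the sum of $\Delta_k(s)\xi/\sigma$ over the readings taken before $t$. On this history we have
$$d\mathbb P'/d\mathbb P=e^{-Y-\Psi},\qquad \mathbb E\,e^{\lambda Y-\lambda^2\Psi}=1\quad(\lambda\in\mathbb R).$$

The Kullback–Leibler divergence of $\mathbb P$ from $\mathbb P'$ is therefore $\mathbb E\Psi$. By data processing, it is at least $\mathbb P(\mathsf E)\log(1/\mathbb P'(\mathsf E))-\log2$. This proves (i).

For (ii), take $\lambda=a/(1-a)$. Then $e^{-\lambda\Psi}=(e^{-Y-\Psi})^a(e^{\lambda Y-\lambda^2\Psi})^{1-a}$, and Hölder's inequality gives $\mathbb E[\mathbb 1_{\mathsf E}\,e^{-\lambda\Psi}]\le\delta^a$. The probability in (ii) is thus at most $\delta^ae^{\lambda(1-a)^2L}=\delta^{a^2}$. □

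### 3.2. The Number of Agents Needed

A policy need not commit to one escape route, and may spread its readings over many. The next theorem shows that this cannot beat the best single route. We use the convention $0\cdot\infty=0$.

**Theorem 1.** *Under Assumptions 1–2 with the beam sensor, suppose that the field has speed at most $\theta\nu$, where $0\le\theta<1$. Fix cells $s_1,\dots,s_K\in\mathcal E^\circ$ and a $\delta$-safe policy. Let $\pi_t$ be the probability that $s_t$ is occupied at step $t$. Then*
$$\frac1K\sum_{t=1}^K\Big(\pi_t-\frac{\log2}{L}\Big)_+\,6\sigma^2\nu L\,\Lambda(s_t;\phi_t)\le\frac{I}{1-\theta}.\tag{3}$$

**Proof.** Fix $t$. Let $d(s)=\Lambda(s;\phi_t)$, with $d(o)=0$, and let $d^-(s)$ be the minimum of $d$ over the neighbors of $s$. Then $d(s)\le d^-(s)+\phi_t(s)^{-3}$. For $y>0$, put
$$C_y=\{s\in\mathcal E^\circ:\ d^-(s)<y\le d(s)\}.$$
If $y\le d(s_t)$, then $C_y$ separates $s_t$. Indeed, on any path from $o$ to $s_t$, the first cell with $d\ge y$ lies in $C_y$. Moreover, each cell $s$ lies in $C_y$ for a set of $y$ of length at most $\phi_t(s)^{-3}$. Integrating Proposition 1(i) over $y\in(0,d(s_t))$ gives
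$$(L\pi_t-\log2)_+\,\Lambda(s_t;\phi_t)\le\sum_{s:\,\phi_t(s)>0}\phi_t(s)^{-3}\,\mathbb E\Psi_t(s).\tag{4}$$

We now sum (4) over $t$ and bound the contribution of one reading. Suppose that it is taken at step $k$ at a cell $s$ with $\mu=\phi_k(s)$. It contributes only if $\mu>0$. Since $\phi_{k+u}(s)\ge\mu-\theta\nu u$, its contribution is at most $S/(2\sigma^2)$, where
$$S=\sum_{1\le u<\mu/\nu}\frac{(\mu-\nu u)^2}{(\mu-\theta\nu u)^3}.$$
Let $x_u=(\mu-\nu u)/(\mu-\theta\nu u)$, so that $x_0=1$ and
$$x_{u-1}-x_u=\frac{(1-\theta)\nu\mu}{(\mu-\theta\nu(u-1))(\mu-\theta\nu u)}\ge\frac{(1-\theta)\nu}{\mu-\theta\nu u}.$$
It follows that
$$(1-\theta)\nu S\le\sum_u x_u^2(x_{u-1}-x_u)\le\frac13\sum_u(x_{u-1}^3-x_u^3)\le\frac13.$$
There are at most $IK$ readings. The sum of (4) over $t$ is therefore at most $IK/(6\sigma^2\nu(1-\theta))$, which is (3). □

A square sensor can watch several cells of a cut at once, and several sources require a tree instead of a path. To cover both cases, we force an evacuation and examine the routes that the agents take.

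**Theorem 2.** *Under Assumptions 1–2 with either sensor, suppose that the field has speed at most $\nu/2$. Let $\gamma_0=(\sigma^2\nu L/(8I))^{1/3}$. For every $\delta$-safe policy and step $t$, with probability at least $1-3N\delta^{1/4}/\nu$, the set $A_t$ of occupied cells satisfies*
$$\sigma^2\nu L\,\Lambda(A_t;\phi_t)\le8\chi I\big(1+\log_+(1/\gamma_0)\big).\tag{5}$$

**Proof.** The probability of (5) does not depend on the field after step $t$. We may therefore replace $\phi_k$ by $\max\{\phi_t-\nu(k-t),-1\}$ for $k>t$, which keeps the field admissible.

Apply Proposition 1(ii) with $a=1/2$ to every singleton and every step $\tau\in[t,t+\lceil1/\nu\rceil]$. With the stated probability, each cell $s\ne o$ occupied at such a step has $\Psi_\tau(s)>L/4$, and hence $\phi_\tau(s)>0$. We work on this event. All agents are then at $o$ at step $t+\lceil1/\nu\rceil$, so their walks contain a tree $\mathcal T$ that contains $o$ and $A_t$.

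Let $s\in\mathcal T\setminus\{o\}$ be occupied at step $\tau$, and put $\mu=\phi_t(s)$. Then $\tau-t<\mu/\nu$. Define $u(k)=t-k$ for $k<t$, and $u(k)=k-t+1$ for $k\ge t$. The quantity $\phi_k(s)-\nu(\tau-k)$ is at most $\mu$ for $t\le k<\tau$, and at most $\mu-\nu u(k)/2$ for $k<t$. Thus each reading adds at most $\mu^2/(2\sigma^2)$ to $\Psi_\tau(s)$, and only steps with $u(k)<2\mu/\nu$ contribute. Hence
$$\sum_{k:\,u(k)<2\mu/\nu}n_k(s)>\frac{\sigma^2L}{2\mu^2}.\tag{6}$$
By (P2), the left side is at most $4I\mu/\nu$. This gives $\mu>\gamma_0$.

For each block $b$ meeting $\mathcal T$, apply (6) to a cell of $b\cap\mathcal T$ with the least margin $\mu_b$. Let $n_k(b)$ be the number of agents that read from $b$ at step $k$. Dividing (6) by $\mu_b$ gives
$$\frac{\sigma^2L}{2\mu_b^3}\le\sum_{k:\,u(k)<2/\nu}\frac{n_k(b)}{\max\{\gamma_0,\ \nu u(k)/2\}}.$$
We sum over $b$ and use $\sum_bn_k(b)\le\chi I$. Each value of $u$ occurs at most twice, so
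$$\frac{\sigma^2L}{2}\Lambda(A_t;\phi_t)\le2\chi I\int_0^{2/\nu}\frac{du}{\max\{\gamma_0,\nu u/2\}}\le\frac{4\chi I}{\nu}\big(1+\log_+(1/\gamma_0)\big).\qquad\square$$

**Remark 2.** *Theorems 1 and 2 hold even for a policy that is designed for the true field, as long as it remains safe on all admissible fields. The possibility of drift limits the team even when no drift occurs.*

## 4. Development of the SafeTether Framework

We now look for $J$ sources, where $1\le J<I$. Fix $\epsilon\in(0,1/20)$ and put
$$L_1=\log\frac{NK}{\delta},\quad L_2=\log(2NK^2),\quad\bar L=\big(\sqrt{L_1}+\sqrt{L_2}\big)^2,\quad\gamma=\Big(\frac{6\sigma^2\nu\bar L}{I-J}\Big)^{1/3}.\tag{7}$$
For fixed $N$, we have $\bar L/L\to1$ when $\log K=o(L)$.

The reward $F_k$ is the largest sum of $\phi_k$ over at most $J$ distinct occupied cells of $\mathcal E^\circ$. Guided by Section 3, we compare it with
$$F_k^\star=\max\Big\{\sum_{s\in A}\phi_k(s):\ A\subseteq\mathcal E^\circ,\ |A|\le J,\ 6\sigma^2\nu\bar L\,\Lambda(A;\phi_k)\le(1-20\epsilon)(I-J)\Big\}.\tag{8}$$
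The last condition can be written as $\Lambda(A;\phi_k)\le(1-20\epsilon)\gamma^{-3}$. The dynamic regret is $\mathrm{Reg}=\sum_{k\le K}(F_k^\star-F_k)$. Both $F_k$ and $F_k^\star$ lie in $[0,J]$.

**Assumption 3** (Slow Drift). *$\gamma\le1$ and $\nu\le\epsilon^2\gamma/(2N)$.*

If $\gamma>1$, only the empty set qualifies in (8). The second condition says that the field changes little while an agent crosses the graph.

### 4.1. Patrols and Certificates

Time is divided into *frames* of $H=\lfloor\epsilon\gamma/\nu\rfloor$ steps. Put $\eta=\nu H$ and $Q=\lceil1/\eta\rceil$. Assumption 3 gives
$$H\ge N/\epsilon,\qquad\eta\le\epsilon\gamma,\qquad Q\ge20,\qquad QH\le2/\nu.\tag{9}$$
We call $J$ of the agents *holders*. The other $I-J$ agents move together as the *patrol*.

The algorithm keeps a presumed margin $U(s)\in(0,1]$ for each $s\in\mathcal E^\circ$. A *plan* is a tree $\mathcal T$ rooted at $o$, together with a set $A\subseteq\mathcal T\setminus\{o\}$ of at most $J$ cells. With $U_b=\min_{s\in b\cap\mathcal T}U(s)$, the plan is *feasible* if
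$$\sum_{b:\,b\cap\mathcal T\ne\emptyset}U_b^{-3}\le(1-4\epsilon)^4\gamma^{-3}.\tag{10}$$
This implies $U(s)\ge\gamma$ on $\mathcal T\setminus\{o\}$. The plan $(\{o\},\emptyset)$ is always feasible.

A plan is carried out in an *attempt*, whose frames are numbered $f=1,2,\dots$. A cell of $\mathcal T$ is *open* in frame $f$ if $f$ exceeds $Q$ times its depth. For each block $b$ meeting $\mathcal T$, fix a shallowest cell of $b\cap\mathcal T$, and call its parent the *post* of $b$.

In each frame, the patrol makes a depth-first tour of the open cells, starting and ending at $o$. For each block $b$ whose post is open, it stops at that post for
$$h_b=\Big\lceil\frac{H\gamma^3}{(1-4\epsilon)^3U_b^3}\Big\rceil\tag{11}$$
steps and reads $b$, as (P1) permits. By (9) and (10), the tour takes at most $(1-4\epsilon)H+3N<H$ steps.

Let $s\ne o$ be an open cell in block $b$. The post of $b$ is shallower than $s$. So $s$ received $n=(I-J)h_b$ scheduled readings in each of the previous $Q$ frames. Let $\bar z_u$ be their mean in the frame $u$ frames ago, and put
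$$\lambda_u=\big((1-\epsilon)U(s)-(u+2)\eta\big)_+,\qquad W=n\sum_{u=1}^Q\lambda_u^2.$$
The cell *passes* its test if
$$n\sum_{u=1}^Q\lambda_u\big(\bar z_u-(u+2)\eta\big)\ge\sigma\sqrt{2L_1W}.\tag{12}$$

**Proposition 2.** *Under Assumptions 1–3, fix a cell $s$ and the $j$-th frame of the mission.*

*(i) With probability at most $e^{-L_1}$, the cell passes a test at the start of frame $j$ although it is unsafe at some step of frame $j$ or $j+1$.*

*(ii) With probability at most $e^{-L_2}$, it fails a test at the start of frame $j$ although $\phi_k(s)\ge(1-\epsilon)U(s)$ throughout the previous $Q$ frames.*

**Proof.** Draw in advance a noise variable for every step, agent and cell. Condition on the history and the plan at the start of frame $j-Q$. These determine whether $s$ will be tested at frame $j$ if the attempt is not interrupted. They also determine the weights and the noise variables that this test would use. Its noise term is therefore $\sigma\sqrt W\,G$, with $G$ conditionally standard Gaussian.

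In case (i), Assumption 1 gives $\phi_k(s)\le(u+2)\eta$ throughout frame $j-u$. Passing then requires $G\ge\sqrt{2L_1}$, which has probability at most $e^{-L_1}$.

In case (ii), the left side of (12) is at least $W+\sigma\sqrt W\,G$. Since $Q\eta\ge1$ and $\eta\le\epsilon U(s)$, comparison with an integral gives
$$\sum_{u=1}^Q\lambda_u^2\ge\frac{((1-\epsilon)U(s)-3\eta)^3}{3\eta}\ge\frac{(1-4\epsilon)^3U(s)^3}{3\eta}.$$
By (7) and (11), $n\ge6\sigma^2\eta\bar L/((1-4\epsilon)^3U(s)^3)$. Thus $W\ge2\sigma^2\bar L$, that is, $\sqrt W/\sigma\ge\sqrt{2L_1}+\sqrt{2L_2}$. Failing then requires $G<-\sqrt{2L_2}$. □

### 4.2. The SafeTether Algorithm: Keep a Way Home

The algorithm restarts in *epochs* of $B$ steps, where $B$ is a multiple of $H$. Within an epoch, $c(s)$ counts the readings of $s$ taken by a holder in the holding frames defined below, and $\widehat\phi(s)$ is their mean. The upper confidence index is
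$$X(s)=\widehat\phi(s)+\sigma\sqrt{2L_2/c(s)},\qquad X(s)=1\ \text{ if }c(s)=0.\tag{13}$$

---
**Algorithm 1: SafeTether**

Group the complete frames within steps $1,\dots,K$ into epochs, of which the last may be shorter. At the start of each epoch, set $U\equiv1$ and $c\equiv0$. After the last epoch, stay at $o$.

**while** *the epoch is not over* **do**

`Step 1` (*Planning*): Choose a feasible plan $(\mathcal T,A)$ that maximizes $\sum_{s\in A}X(s)$. Set $c_0=c$, and let $\ell$ be the depth of $\mathcal T$. Repeat Steps 2–4 for frames $f=1,2,\dots$ until the attempt ends.

`Step 2` (*Certifying*): Test every open cell $s\ne o$ by (12). If $s$ fails, multiply $U(s)$ by $1-\epsilon$.

`Step 3` (*Retreating*): Use this frame to bring all agents to $o$ along $\mathcal T$, and end the attempt, if

  i) a test failed; or

  ii) the previous frame of this attempt was a holding frame, and $c(s)\ge2c_0(s)$ for some $s\in A$; or

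  iii) this is the last frame of the epoch.

`Step 4` (*Patrolling and Holding*): Otherwise, the patrol makes its tour. The holders wait at $o$ while $f\le\ell Q$. In frame $\ell Q+1$, one holder walks along $\mathcal T$ to each cell of $A$. Every later frame that reaches this step is a *holding frame*, in which these holders read their own cells at every step.

**end**

---

**Remark 3.** *For the beam sensor and $J=1$, Step 1 is one shortest-path computation. In general it is a Steiner-type problem, and we make no claim about its computational cost.*

### 4.3. Performance Analysis

**Lemma 1.** *Under Assumptions 1–3, Algorithm 1 is $\delta$-safe.*

**Proof.** There are at most $NK$ pairs of a cell and a frame. With probability at least $1-\delta$, none of them has the error in Proposition 2(i). Consider a cell $s\ne o$ occupied in frame $j$. If this is not a retreat frame, $s$ passed its test at the start of frame $j$. In a retreat frame, only holders can be away from $o$, and then all of $\mathcal T\setminus\{o\}$ passed at the start of frame $j-1$. In both cases, $s$ is safe during frame $j$. Since $H\ge N$, every retreat is completed within its frame. □

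Call a holding frame *settled* if it is not the first holding frame of its attempt.

**Lemma 2.** *Under Assumption 3, the number of steps of an epoch that lie outside settled frames is at most*
$$T_0=\frac{2N^2}{\nu}\Big(1+\frac{\log(1/\gamma)}{\epsilon}+\log_2K\Big).$$

**Proof.** A cell is tested only while $U(s)\ge\gamma$, so it fails at most $1+\epsilon^{-1}\log(1/\gamma)$ times in an epoch. It triggers condition ii) at most $\log_2K$ times, since its count is then at least $H\ge2$ and has at least doubled. Condition iii) occurs once. An epoch therefore has at most $N(1+\epsilon^{-1}\log(1/\gamma)+\log_2K)$ attempts. Each has at most $(N-1)Q+3\le NQ$ frames that are not settled, and $NQH\le2N/\nu$ by (9). □

**Theorem 3.** *Under Assumptions 1–3 with either sensor, Algorithm 1 is $\delta$-safe. With $M=\lceil K/B\rceil$, every admissible field of variation at most $V$ satisfies*
$$\mathbb E\,\mathrm{Reg}\le J(1+H+MT_0)+8\sigma\sqrt{JNKML_2}+\frac{JBV}{\epsilon\gamma}.\tag{14}$$
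*If a bound $V\le\nu K$ is known, a suitable $B$ gives*
$$\mathbb E\,\mathrm{Reg}\le\tilde{\mathcal O}\Big(\frac1\nu+\sigma\sqrt K+\sqrt{\frac{KV}{\nu}}+\sigma^{2/3}K^{2/3}V^{1/3}\Big),\tag{15}$$
*where $\tilde{\mathcal O}$ hides powers of $\log K$ and a polynomial in $N,J,1/\epsilon,1/\gamma$.*

**Proof.** Safety is Lemma 1. Consider the event on which the following two statements hold.

- No test has the error in Proposition 2(ii).
- For every epoch, cell and count $m$, the first $m$ readings counted in $c(s)$ have mean noise at most $\sigma\sqrt{2L_2/m}$ in absolute value.

This event fails with probability at most $2NKe^{-L_2}=1/K$, which adds at most $J$ to the expected regret. We work on this event. The steps after the last complete frame cost at most $JH$.

Fix an epoch of length $B'\le B$. Let $\omega$ be the largest difference between two values of one cell during the epoch. The values of $\omega$ sum to at most $V$ over all epochs. If $\omega>\epsilon\gamma$, the regret of the epoch is at most $JB\le JB\omega/(\epsilon\gamma)$. Suppose from now on that $\omega\le\epsilon\gamma$.

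We first show that the benchmark is always available to Step 1. A failed test at $s$ implies that $\phi_k(s)<(1-\epsilon)U(s)$ at some step of the epoch. Hence $U(s)$ never falls below the minimum of $\phi_k(s)$ over the epoch.

Fix a step $k$ of the epoch, an optimal set $A^\star$ in (8), and a tree attaining its load. Every cell $s\ne o$ of this tree has $\phi_k(s)\ge\gamma$. So at all times in the epoch,
$$U(s)\ge\phi_k(s)-\omega\ge(1-\epsilon)\phi_k(s).$$
Since $1-20\epsilon\le(1-\epsilon)^3(1-4\epsilon)^4$, the tree satisfies (10).

Now let $k$ lie in a settled frame of an attempt with targets $A$. Then $c_0(s)>0$ for all $s\in A$, since otherwise the attempt would have ended after one holding frame. The indices used for this attempt satisfy $X(s)\ge\phi_k(s)-\omega$ for every cell, and
$$X(s)\le\phi_k(s)+\omega+2\sigma\sqrt{2L_2/c_0(s)}\qquad(s\in A).$$
As $\sum_{A^\star}X\le\sum_AX$, we obtain
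$$F_k^\star-F_k\le2J\omega+2\sigma\sum_{s\in A}\sqrt{2L_2/c_0(s)}.\tag{16}$$

At frame boundaries, all counts are multiples of $H$. By condition ii), if the $m$-th reading of $s$ is taken in a settled frame, then $m\le2c_0(s)$. Summed over the settled frames, the last term of (16) is therefore at most
$$4\sigma\sqrt{L_2}\sum_s\sum_{m\le c(s)}m^{-1/2}\le8\sigma\sqrt{L_2}\sum_s\sqrt{c(s)}\le8\sigma\sqrt{JNB'L_2},$$
where $c(s)$ is the final count. The first term of (16) sums to at most $2JB\omega\le JB\omega/(\epsilon\gamma)$. By Lemma 2, the remaining steps cost at most $JT_0$. Summing over the epochs with the Cauchy–Schwarz inequality proves (14).

If $V=0$, any $B\ge K$ gives (15). Otherwise, put
$$B_1=\sqrt{K/(\nu V)},\qquad B_2=(\sigma K/V)^{2/3}.\tag{17}$$
The last two terms of (15) are $VB_1$ and $VB_2$. Let $B$ be the least multiple of $H$ that is at least $\min\{K,\max(B_1,B_2)\}$. Since $B_1\ge1/\nu\ge H$, we have $B\le2\max(B_1,B_2)$. Also, either $M=1$ or $M\le2K/\max(B_1,B_2)$. Substituting into (14) gives (15). □

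Together, Theorems 1 and 3 determine the team size.

**Corollary 1.** *Under Assumptions 1–2 with the beam sensor, fix the graph, $I$, and a field $\phi$ that is constant in time. Suppose that $\phi$ has a unique maximizer $s^\star$, and that $\Lambda^\star=\Lambda(s^\star;\phi)<\infty$. Let $\nu\to0$, with $\sigma,\delta,K$ varying so that*
$$6\sigma^2\nu\log(1/\delta)\to\rho\in(0,\infty),\qquad\log K=o(\log(1/\delta)),\qquad\nu K/\log K\to\infty.$$
*Let $\bar\pi$ be the expected fraction of the $K$ steps at which $s^\star$ is occupied.*

*(i) If $I>\rho\Lambda^\star+1$, then Algorithm 1 with $J=1$, $B\ge K$ and a small fixed $\epsilon$ is $\delta$-safe for all small $\nu$, and $\bar\pi\to1$.*

*(ii) If $I<\rho\Lambda^\star$, then every sequence of $\delta$-safe policies has $\limsup\bar\pi\le I/(\rho\Lambda^\star)<1$.*

**Proof.** The conditions give $K\to\infty$, $L\to\infty$ and $\bar L/L\to1$. Part (ii) is (3) with $\theta=0$.

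In (i), we have $\gamma^3\to\rho/(I-1)<1/\Lambda^\star\le1$. So for a small fixed $\epsilon$ and all small $\nu$, Assumption 3 holds and $F_k^\star=\phi(s^\star)$. Since $\sigma^2=\mathcal O(1/\nu)$, the bound (14) with $V=0$ is
$$\mathcal O\big(\nu^{-1}\log K+\sqrt{\nu^{-1}K\log K}\big)=o(K).$$
Each step at which $s^\star$ is unoccupied costs a fixed positive amount of regret. Hence $\bar\pi\to1$. □

For example, the conditions hold for fixed $\sigma$, $K=\lceil\nu^{-2}\rceil$ and $\delta=\exp(-\rho/(6\sigma^2\nu))$.

### 4.4. Optimality of the Regret

The last term in (15) is the usual cost of non-stationarity [15]. The term $\sqrt{KV/\nu}$ has a different cause. To inspect another source, the team may have to give up its present route for a time of order $1/\nu$. Both terms are unavoidable.

**Theorem 4.** *There are absolute constants $C_0,C_1>0$ with the following property. Under Assumptions 1–2, consider the beam sensor on the path $s_1-v_1-o-v_2-s_2$. Suppose that $J=1$, $I\ge5$, $\epsilon\le1/200$, $\gamma\le1/20$, $L\ge C_0\log K$ and $1\le V\le\nu K/(64I)$. Then every $\delta$-safe policy has, on some admissible field of variation at most $V$,*
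$$\mathbb E\,\mathrm{Reg}\ge C_1\min\{\gamma,I^{-1/2}\}\Big(\sqrt{KV/\nu}+\sigma^{2/3}K^{2/3}V^{1/3}\Big).\tag{18}$$

**Proof.** Choose $C_0$ so that $\bar L\le1.05L$ and $2K\delta^{1/400}\le1/8$. All our fields have
$$\phi_k(v_1)=\phi_k(v_2)=\mu:=1.05\gamma,\qquad\phi_k(s_1)=\tfrac12,\qquad\phi_k(s_2)\in[\tfrac14,\tfrac34].$$
Each source has load at most $\mu^{-3}+64\le0.9\gamma^{-3}$. Hence $F_k^\star=\max\{1/2,\phi_k(s_2)\}$, and the regret of every step is nonnegative.

Call $\{v_i,s_i\}$ *wing $i$*, and put $w=\mu/(30\nu)$. We claim that, with probability at least $7/8$, the two wings are never occupied at steps $t,t'\le K$ with $|t-t'|\le w$. Apply Proposition 1(ii) with $a=1/20$. With probability at least $7/8$, every step $t\le K$ at which wing $i$ is occupied has $\Psi_t(v_i)>0.9L$.

Suppose on this event that one wing is occupied at $t$ and the other at $t'\in[t,t+w]$. The two values of $\Psi$ then sum to more than $1.8L$. But each reading contributes to only one of them, so their sum is at most
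$$\frac I{2\sigma^2}\Big(\frac{\mu^3}{3\nu}+w\mu^2\Big)=1.1\cdot1.05^3\cdot\frac{I\bar L}{I-1}<1.7L.$$
This contradiction proves the claim.

With $B_1,B_2$ as in (17), it suffices to prove a lower bound of order $\min\{\gamma,I^{-1/2}\}\,V\max(B_1,B_2)$. Note that $B_1\ge8/\nu$. We construct the field one period at a time. Later choices do not affect the regret in earlier periods.

*Case 1: $B_1\ge B_2$.* Use $\lfloor V\rfloor$ periods. Each consists of $q=\lfloor K/(VD)\rfloor\ge\nu B_1/4$ windows of length $D=\lceil B_1\rceil$. Given the earlier periods, consider the field that continues with $\phi_k(s_2)=1/4$.

Suppose first that, under this field, wing 2 is visited with probability at least $1/2$ in each window of the period. We then keep this field for the period. By the claim, each window contains, with probability at least $3/8$, at least $w$ steps at which wing 1 is empty. Each such step costs at least $1/4$. The expected regret of the period is at least $3qw/32\ge\mu B_1/1280$.

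Otherwise, choose a window in which wing 2 is visited with probability below $1/2$. Within it, raise $\phi_k(s_2)$ to $3/4$, keep it there for at least $D/2$ steps, and lower it to $1/4$ again. This is admissible because $D\ge8/\nu$, and it adds 1 to the variation. The cell $s_2$ can be read only from wing 2, so the probability of a visit in this window is unchanged. The expected regret of the period is at least $D/16$.

Summing over the periods gives a bound of order $\gamma VB_1$.

*Case 2: $B_2>B_1$.* Let $D=\lceil B_2\rceil$ and $\Delta=\sigma/(2\sqrt{ID})$. From (7) we have $\sigma^2\nu\le I$, so $\sigma^2V/K\le1/64$. It follows that $B_2\le K/4$ and $\Delta\le1/4$.

Use $\lfloor K/D\rfloor$ periods of length $D$. In each, $\phi_k(s_2)$ moves monotonically from $1/2$ to $1/2\pm\Delta$, stays there for at least $D/2$ steps, and returns monotonically to $1/2$. This is admissible, and the total variation is at most $2\Delta K/D\le V$.

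Given the earlier periods, the two signs give laws whose divergence is at most $ID(2\Delta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Consider a step on the plateau. With the plus sign, the regret is at least $\Delta$ if $s_2$ is unoccupied. With the minus sign, it is at least $\Delta$ if $s_2$ is occupied and the event in the claim holds. The two expected regrets therefore sum to at least $\Delta(1-1/2-1/8)$. One of the signs gives expected regret at least $3\Delta D/32$ in the period, and we choose it.

The total is at least $3\Delta K/64$, which is of order $VB_2/\sqrt I$. □

For $V\ge1$ and $K\ge1/\nu$, the term $1/\nu$ in (15) is at most $\sqrt{KV/\nu}$. Assumption 3 gives $\sigma^2\le I/\nu\le IK$, so $\sigma\sqrt K$ is at most $I^{1/6}$ times the last term of (15). For fixed $I,\epsilon,\gamma$, the bounds (15) and (18) therefore agree up to logarithmic factors whenever both theorems apply.

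## 5. An Illustrative Example

We illustrate Corollary 1 by a direct calculation with $\rho=0.01$. A source of margin 1 is joined to the base by the three disjoint routes of Table 1.

**Table 1.** Three routes to one source.

| Route | Intermediate cells | Margin | Load, including the source | $\rho\times$ load |
|---|---|---|---|---|
| Shortest | 2 | 0.10 | 2001 | 20.01 |
| Middle | 10 | 0.25 | 641 | 6.41 |
| Largest margin | 200 | 0.50 | 1601 | 16.01 |

The best route is neither the shortest one nor the one with the largest margin. In the limit, eight agents can hold the source without knowing the margins in advance, and no safe policy can hold it with six. The case of seven agents lies in the gap left by Corollary 1. More generally, the length of a corridor of margin $\mu$ that the team can keep open is about $I\mu^3/\rho$. It grows linearly with the team, and halving the margin divides it by eight.

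## 6. Conclusion

In this paper, we have shown that safe source seeking in a drifting field is governed by the cost of watching an escape route. The contributions are as follows: (i) for beam sensors and one source, the required team size is determined up to one agent in the limit of slow drift and high confidence; (ii) for square sensors and several sources, a tree version of this cost is necessary up to a logarithmic factor; and (iii) SafeTether is safe under slow drift, and its dynamic regret is optimal up to logarithms in the setting of Theorem 4.

Several questions remain open. We have not found the exact threshold for square sensors or several sources, or the optimal dependence of the regret on $N$ and $\gamma$. The rate (15) requires a known variation bound. Agent-dependent thresholds, spatially smooth fields, and drift fast enough to violate Assumption 3 also need further work.

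## References

1. Li, S.; Kong, R.; Guo, Y. Cooperative distributed source seeking by multiple robots: Algorithms and experiments. *IEEE/ASME Trans. Mechatron.* **2014**, *19*, 1810–1820.
2. Rolf, E.; Fridovich-Keil, D.; Simchowitz, M.; et al. A successive-elimination approach to adaptive robotic source seeking. *IEEE Trans. Robot.* **2020**, *37*, 34–47.
3. Du, B.; Qian, K.; Claudel, C.; et al. Multiagent online source seeking using bandit algorithm. *IEEE Trans. Autom. Control* **2022**, *68*, 3147–3154.
4. Ji, Z.; Zhu, D.; Du, B. Bandit-based multi-agent source seeking with safety guarantees. *Appl. Math. Stat.* **2024**, *1*, 5.
5. Amani, S.; Alizadeh, M.; Thrampoulidis, C. Linear stochastic bandits under safety constraints. *Adv. Neural Inf. Process. Syst.* **2019**, *32*.
6. Moldovan, T.M.; Abbeel, P. Safe exploration in Markov decision processes. In Proceedings of ICML, 2012; arXiv:1205.4810.
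7. Turchetta, M.; Berkenkamp, F.; Krause, A. Safe exploration in finite Markov decision processes with Gaussian processes. *Adv. Neural Inf. Process. Syst.* **2016**, *29*; arXiv:1606.04753.
8. Prajapat, M.; Turchetta, M.; Zeilinger, M.N.; Krause, A. Near-optimal multi-agent learning for safe coverage control. *Adv. Neural Inf. Process. Syst.* **2022**, *35*; arXiv:2210.06380.
9. Wachi, A.; Kajino, H.; Munawar, A. Safe exploration in Markov decision processes with time-variant safety using spatio-temporal Gaussian process. arXiv:1809.04232, **2018**.
10. Li, J.; Zagorowska, M.; De Pasquale, G.; et al. Safe time-varying optimization based on Gaussian processes with spatio-temporal kernel. *Adv. Neural Inf. Process. Syst.* **2024**, *37*; arXiv:2409.18000.
11. Hamoud, B.; Usmanova, I.; Levy, K.Y. Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints. In Proceedings of AISTATS, 2025; arXiv:2505.00398.
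12. Lepski, O.V.; Tsybakov, A.B. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Relat. Fields* **2000**, *117*, 17–48.
13. Kaufmann, E.; Cappé, O.; Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **2016**, *17*, 1–42.
14. Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency*; Springer: Berlin, Germany, 2003.
15. Besbes, O.; Gur, Y.; Zeevi, A. Stochastic multi-armed-bandit problem with non-stationary rewards. *Adv. Neural Inf. Process. Syst.* **2014**, *27*.
16. Jaksch, T.; Ortner, R.; Auer, P. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* **2010**, *11*, 1563–1600.
17. Garivier, A.; Moulines, E. On upper-confidence bound policies for switching bandit problems. In Proceedings of Algorithmic Learning Theory, 2011; pp. 174–188.
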